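\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{The number of convex programs needed for joint chance constraints with elliptical and skewed rows and decision-dependent copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eventual convexity gives probability levels at which one convex program solves a chance constrained problem. We ask how many convex programs are needed at other levels, when a fixed tolerance in the probability is allowed. The $K$ rows have positive right-hand sides and Gaussian, Student, skew normal, skew-$t$ (more than one degree of freedom) or generalized hyperbolic ($\chi,\psi>0$) distributions. Their location and skewness vectors are bounded in Mahalanobis norm. The upper bounds require the level $p$ to exceed a single-row threshold $\bar p<1$, which does not depend on the locations and equals $1/2$ for elliptical rows. Let $1-p^*$ be the least halfspace depth of the origin among the admissible row distributions. For Gumbel-Hougaard copulas whose parameter is a quasi-convex function of the decision and may approach its singular value, $O(\ln K)$ convex programs suffice if $p>p^*$, whereas $2^{K^{\Omega(1)}}$ are necessary if $p<p^*$. For a fixed Archimedean copula, the worst-case number is $\Theta(K^j)$ strictly between two explicit levels $p_{j+1}$ and $p_j$, provided the tolerance is small. The upper bounds do not depend on the number of variables. The lower bounds hold unconditionally in an oracle model, and we give conditional counterparts for running time.
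\end{abstract}

\section{Introduction}
We study the linear problem with a joint chance constraint
\begin{equation}\label{CCP}
\min c^Tx\quad\text{s.t.}\quad P(x):=\mathbb P\left(v_i^Tx\le D_i,\ i=1,\dots,K\right)\ge p,\quad x\in X,
\end{equation}
where $X\subset\R^N$ is compact and convex, $D_1,\dots,D_K$ are positive numbers, and $v_1,\dots,v_K$ are random vectors. Its feasible set is $S(p):=\{x\in X:P(x)\ge p\}$.

With one Gaussian row, $S(p)$ is convex for $p\ge1/2$ \cite{Kat}. With several rows this fails, and the theory has concentrated on \emph{eventual convexity}, that is, convexity for $p$ above some threshold. Henrion and Strugarek \cite{HS08} proved it for independent Gaussian rows, and Minoux and Zorgati \cite{MZ} characterized the local concavity of the Gaussian probability function. Copulas were used in \cite{HS11,CHL}, and radial decompositions in \cite{vAM,LAMR}. Nguyen, Lisser and Liu \cite{NLL} let the parameter $\kappa$ of a Gumbel-Hougaard copula depend on the decision. Zhang and Lisser \cite{ZL}, whose paper is our starting point, allow $\kappa(x)$ to approach the singular value $0$, under a matrix inequality that forces $\kappa$ to be convex. They also consider skewed rows under restrictions on the skewness, and they ask whether a best probability threshold exists. Their later paper \cite{ZL2} treats generalized hyperbolic (GH) distributions in separable constraints.

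A threshold is useful because above it one convex program solves \eqref{CCP} globally. Below it, these results give no guarantee; see \cite[Section 1.3]{LAMR}. One can then use convex bounds \cite{NS,CL}, or search a grid of allocations of the risk to the rows, which takes exponentially many convex programs in $K$. NP-hardness is known for discrete distributions \cite{LAN} and for distributionally robust risk allocation \cite{XAJ}. Moreover, if $\kappa$ is only assumed convex, then no level $p\in(1/2,1)$ guarantees that $S(p)$ is even connected (Section \ref{ex1}).

We therefore pose the question of the best threshold in terms of its purpose: \emph{how many convex programs are needed to solve \eqref{CCP}, up to a tolerance $\delta$ in the probability?} The answer is governed by one number. Suppose that the location and skewness vectors of the rows have Mahalanobis norms at most $m$ and $s$, and let $1-p^*$ be the least halfspace depth of the origin among such rows. For Gaussian rows $p^*=\Phi(m)$, and for GH rows with mixing variable $W$,
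\[
p^*=\mathbb E\,\Phi\big((m+sW)/\sqrt W\big).
\]
For the distributions listed in Assumption \ref{A1}, we prove the following in Theorems \ref{upper} and \ref{lower}.
\begin{itemize}
\item[(1)] For Gumbel-Hougaard copulas with an arbitrary quasi-convex parameter $\kappa(x)\in(0,1]$, $O(\ln K)$ convex programs suffice if $p>p^*$. If $p<p^*$, then $2^{K^{\Omega(1)}}$ are necessary, even to find a point with any fixed positive probability.
\item[(2)] For a fixed Archimedean copula, let $p_j$ be its value when $j$ arguments equal $p^*$ and the others equal $1$. If $p_{j+1}<p-\delta<p<p_j$, the worst-case number of convex programs is $\Theta(K^j)$. Above $p_1=p^*$ it is bounded independently of $K$. This includes independent rows, where $p_j=(p^*)^j$. Up to a factor $\ln K$, the same holds for quasi-convex parameters $\kappa(x)\ge\kappa_0>0$.
\end{itemize}
The upper bounds assume $p>\bar p$, where $\bar p<1$ is a convexity threshold for a single row that does not depend on $m$. For elliptical rows $\bar p=1/2$. Thus $p^*$ is the exact threshold in (1) for all the elliptical classes considered, and for the skewed classes once $m$ is large enough. No sign or orthogonality condition is placed on the skewness. The lower bounds apply to every deterministic algorithm that accesses $X$ through convex programs. Theorem \ref{time} gives the corresponding statements about running time.

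For Gaussian rows, $\Phi(m)$ already appears in Henrion's work \cite{Hen} as the threshold for compactness of the feasible set. To our knowledge, its role in global solvability and the levels $p_j$ are new. Our algorithm is a branching scheme with convex underestimators, as in Falk and Soland \cite{FS}. The main point is that, after $j$ rows are guessed, its depth is bounded independently of $K$ and $N$. We measure progress by the increase of a relaxation, an idea used for linear relaxations in \cite{LNRRS}. The lower bounds use a resisting oracle \cite{NY} and an encoding of sparse solutions of linear systems, a problem whose hardness was studied in \cite{AK}.

Section \ref{S2} describes the model and the properties of a single row. Section \ref{S3} proves the upper bounds, and Section \ref{S4} proves the lower bounds. Section \ref{S5} gives examples. The more technical proofs are in the appendices.

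\section{Chance constraints with elliptical and skewed rows}\label{S2}
We first fix the distributions and the copulas. We then define what it means to solve \eqref{CCP} by convex programs, and collect the facts about one row that are used later.

\subsection{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

\begin{assumption}\label{A1}
Fix $m,s\ge0$. Each row satisfies
\[
v_i\overset{d}{=}\mu_i+U\gamma_i+\sqrt W\,\Sigma_i^{1/2}Z,\qquad
\mu_i^T\Sigma_i^{-1}\mu_i\le m^2,\qquad \gamma_i^T\Sigma_i^{-1}\gamma_i\le s^2,
\]
where $\Sigma_i$ is positive definite and $Z\sim\mathcal N_N(0,I)$ is independent of $(U,W)$. The law of $(U,W)$ is fixed and is one of the following, with $Z_0$ standard normal and independent of $W$.
\begin{itemize}
\item[(F1)] $W=1$ and $U=|Z_0|$ (Gaussian and skew normal rows).
\item[(F2)] $\nu/W\sim\chi^2_\nu$ with $\nu>1$, and $U=\sqrt W|Z_0|$ (Student and skew-$t$ rows \cite{AC}).
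\item[(F3)] $U=W$ is generalized inverse Gaussian with parameters $\lambda\in\R$ and $\chi,\psi>0$ (GH rows \cite{MFE}).
\end{itemize}
\end{assumption}
The rows are elliptical when $s=0$. Define
\begin{equation}\label{G}
G(z,b):=\mathbb E\,\Phi\Big(\frac{z+bU}{\sqrt W}\Big),\qquad p^*:=G(m,s)\in[1/2,1),\qquad H_i(x):=\mathbb P(v_i^Tx\le D_i).
\end{equation}
For $x\ne0$ we have $\mathbb P(v_i^Tx\le0)\le p^*$, with equality for suitable data. So $1-p^*$ is the least halfspace depth of the origin. It also follows that a row with $D_i\le0$ would exclude every $x\neq0$ at levels $p>p^*$.

A \emph{generator} is a continuous, convex, strictly decreasing function $\varphi:(0,1]\to[0,\infty)$ with $\varphi(1)=0$. Its inverse, extended by $0$, is denoted by $\varphi^{(-1)}$. The map $u\mapsto\varphi^{(-1)}(\sum_i\varphi(u_i))$ is an iterate of a bivariate copula. Hence it is nondecreasing, bounded by $\min_iu_i$, and $1$-Lipschitz for the $\ell^1$ norm \cite[Chapters 2 and 4]{Nel}. We set
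\[
P_\varphi(x):=\varphi^{(-1)}\Big(\sum_{i=1}^K\varphi(H_i(x))\Big),\qquad
P_t(x):=\exp\left(-\big\|(\ln H_i(x))_{i\le K}\big\|_{1/t}\right),\quad 0<t\le1.
\]
Thus $P_t$ corresponds to the Gumbel-Hougaard generator $(-\ln u)^{1/t}$.

\begin{assumption}\label{A2}
The probability function has one of two forms.
\begin{itemize}
\item[(A)] $P=P_\varphi$ for a fixed generator $\varphi$. We put $p_j:=\varphi^{(-1)}(j\varphi(p^*))$ for $j\ge1$.
\item[(B)] $P(x)=P_{\kappa(x)}(x)$, where $\kappa:\R^N\to(0,1]$ has closed convex sublevel sets and $\kappa\ge\kappa_0$ for a fixed $\kappa_0\in[0,1]$. We put $p_j:=(p^*)^{j^{\kappa_0}}$ for $j\ge1$. The case $\kappa_0=0$ is called \emph{singular}.
\end{itemize}
\end{assumption}
Case (A) contains independent rows, with $\varphi=-\ln$, and Boole's bound, with $\varphi(u)=1-u$. Case (B) contains every continuous convex function from a closed convex set to $(0,1]$, extended by $1$. As in \cite{NLL,ZL}, the copula prescribes the joint law of $(v_i^Tx)_i$ for each decision. We do not require these laws to come from one random matrix.

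Throughout, \emph{constants} may depend on the law of $(U,W)$, on $m,s,p$, and on $\varphi$ or $\kappa_0$. They never depend on $K$, $N$, $X$, the data of the rows, or the function $\kappa$. They depend on $\delta$ only where this is stated.

\subsection{Reformulation as a sequence of convex programs}
\begin{definition}
Let $0<\delta<p<1$. An algorithm \textbf{solves the constraint with tolerance $\delta$} if it either returns $x\in X$ with $P(x)\ge p-\delta$, or correctly declares that $S(p)=\emptyset$.
\end{definition}
Applying such an algorithm to the sets $\{x\in X:c^Tx\le z\}$ and bisecting on $z$ solves \eqref{CCP} globally. If $S(p)\neq\emptyset$, this gives a point of $X$ with $P(x)\ge p-\delta$ whose cost exceeds the optimum at level $p$ by at most $\eta$. The number of runs is logarithmic in the range of $c^Tx$ divided by $\eta$.

\begin{definition}
A \textbf{convex program} is specified by a lower semicontinuous convex function $F:\R^N\to\R\cup\{+\infty\}$. Its answer is any minimizer of $F$ on $X$, or the statement that $F=+\infty$ on $X$. Consider deterministic algorithms that know the rows and the copula, and access $X$ only through adaptively chosen convex programs. We denote by $\cN(K,p,\delta)$ the least number of convex programs with which such an algorithm solves, with tolerance $\delta$, every instance with $K$ rows in every dimension $N$.
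\end{definition}
If the sets $\{P\ge p\}$ are closed and convex, their indicator functions show that $\cN\le1$.

\subsection{Local concavity of $H_i(x)$}
Call $h$ a \emph{standard function} if $h(y)=\mathbb P(\zeta^Ty\le1)$, where $\zeta=a+Ug+\sqrt WZ$ with $|a|\le m$ and $|g|\le s$, in any dimension. Then $h(0)=1$ and
\begin{equation}\label{h}
h(y)=G\Big(\frac{1-a^Ty}{|y|},\ -\frac{g^Ty}{|y|}\Big),\qquad y\ne0.
\end{equation}
We have $H_i(x)=h_i(y_i(x))$, where $y_i(x):=\Sigma_i^{1/2}x/D_i$ and $h_i$ is standard. The restriction of a standard function to a subspace is standard, and each standard function is a restriction of one in a higher dimension. So convexity statements need only be checked in $\R^2$.

\begin{lemma}\label{row}
There are constants $r_0,M_0>0$ such that every standard function satisfies:
\begin{itemize}
\item[(1)] $1-p^*\le h(y)\le G(m+1/|y|,s)$ for $y\neq0$;
\item[(2)] $1-h(y)=o(|y|)$ as $y\to0$, uniformly in $h$;
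\item[(3)] $h$ is smooth away from the origin, where $0<-y^T\nabla h(y)\le M_0$;
\item[(4)] $h$ is concave on $\{|y|\le r_0\}$, and $\nabla^2h(y)$ is negative definite for $0<|y|<r_0$;
\item[(5)] $h$ is $M_0$-Lipschitz.
\end{itemize}
\end{lemma}

Let $Q_\alpha(y)$ be the $\alpha$-quantile of $\zeta^Ty$. It is positively homogeneous, and it is smooth away from the origin by the implicit function theorem. Moreover, $h(y)\ge\alpha$ if and only if $Q_\alpha(y)\le1$, and $h(y)=\alpha$ if and only if $Q_\alpha(y)=1$.

\begin{definition}
The \textbf{single-row threshold} $\bar p$ is the least number in $[1/2,1]$ such that $w^T\nabla^2Q_\alpha(y)w>0$ for all $\alpha\in(\bar p,1)$, all $|g|\le s$, and all linearly independent $y,w$.
\end{definition}

\begin{lemma}\label{single}
The number $\bar p$ is less than $1$ and does not depend on $m$. If $s=0$, then $\bar p=1/2$. For $\alpha>\bar p$ the function $Q_\alpha$ is convex. If $y\ne0$, $h(y)>\bar p$, $w\ne0$ and $w^T\nabla h(y)=0$, then $w^T\nabla^2h(y)w<0$.
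\end{lemma}
Both lemmas are proved in Appendix \ref{AppA}.

\section{Upper bounds on the number of convex programs}\label{S3}
We construct convex lower and upper estimates for the contribution of one row, and combine them in a branching algorithm for a fixed copula. We then treat decision-dependent parameters and the singularity.

\subsection{Convex estimates of $\varphi(H_i(x))$}\label{est}
In this subsection and the next, $\Psi$ is either a single generator, scaled so that $\varphi(1/2)\le1$, or the family $\{(-\ln u)^\theta:1\le\theta\le\theta_1\}$. We fix $\hat p\in(\bar p,1)$ and an integer $j\ge0$ such that
\begin{equation}\label{budget}
\varphi(\hat p)<(j+1)\varphi(p^*)\qquad\text{for all }\varphi\in\Psi.
\end{equation}
Constants may depend on $\Psi$, $\hat p$ and $j$, and are uniform over $\varphi\in\Psi$. By continuity and compactness, there is a constant $R$ such that
\begin{equation}\label{R}
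\varphi(\hat p)<(j+1)\,\varphi\big(G(m+1/R,s)\big)\qquad\text{for all }\varphi\in\Psi.
\end{equation}
Let $\ell:=\varphi\circ h$ with $h$ standard, and put $\beta(t):=\inf_{\varphi\in\Psi}\varphi(G(m+1/t,s))$ for $t>0$. The function $\beta$ is positive and nondecreasing. The generators in $\Psi$ are uniformly Lipschitz on $[1-p^*,1]$. Hence Lemma \ref{row} shows that $\ell$ is convex on $\{|y|\le r_0\}$ and that, for a constant $M\ge2$,
\begin{equation}\label{ell}
\ell(y)\ge\beta(|y|),\qquad \ell(y)=o(|y|)\ \text{uniformly as }y\to0,\qquad \ell(ty)\le\ell(y)+M\ln t\quad(t\ge1).
\end{equation}
Fix $0<\tau\le\beta(r_0)/R$. For $0<u\le\varphi(\hat p)$, define
\[
\check\ell(y):=\min_{|y'|\le r_0}\{\ell(y')+\tau|y-y'|\},\qquad
\hat\ell^{\,u}(y):=u+M\big(Q_{\varphi^{(-1)}(u)}(y)-1\big)_+ .
\]

\begin{lemma}\label{bounds}
The functions $\check\ell$ and $\hat\ell^{\,u}$ are convex and nonnegative. There are constants $r,r',\sigma>0$ such that:
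\begin{itemize}
\item[(1)] $\hat\ell^{\,u}\ge\ell$ everywhere, and $\hat\ell^{\,u}(y)=u$ whenever $\ell(y)\le u$;
\item[(2)] $\check\ell(y)\le\ell(y)$ for $|y|\le R$, and $\check\ell(y)=\ell(y)$ for $|y|\le r$;
\item[(3)] if $|y|\ge r$ and $|y'|\le r'$, then $\check\ell\big(\frac{y+y'}2\big)\le\frac12\check\ell(y)+\frac12\check\ell(y')-\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\check\ell$ is an infimal convolution of convex functions, so it is convex. It is also $\tau$-Lipschitz. The function $\hat\ell^{\,u}$ is convex by Lemma \ref{single}, since $\varphi^{(-1)}(u)\ge\hat p$.

(1) Put $t=Q_{\varphi^{(-1)}(u)}(y)$. Then $t\le1$ exactly when $\ell(y)\le u$. If $t>1$, then $\ell(y/t)=u$, and \eqref{ell} gives $\ell(y)\le u+M\ln t\le\hat\ell^{\,u}(y)$.

(2) For $|y|\le r_0$, the choice $y'=y$ gives $\check\ell(y)\le\ell(y)$. For $r_0\le|y|\le R$, the choice $y'=0$ gives $\check\ell(y)\le\tau R\le\beta(r_0)\le\ell(y)$. By \eqref{ell}, we can choose $r\le r_0/2$ such that $\ell\le\tau r$ on $\{|y|\le2r\}$. At a point with $|y|\le r$, the subgradients of $\ell$ on the ball of radius $r_0$ then have norm at most $\tau$. Thus $\ell(y')+\tau|y-y'|\ge\ell(y)$ for all $|y'|\le r_0$, and $\check\ell(y)=\ell(y)$.

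(3) Put $f(t)=\check\ell(ty/|y|)$ and $d(t)=f(t)/2-f(t/2)$. Since $f$ is convex and $f(0)=0$, the function $d$ is nonnegative and nondecreasing on $[0,\infty)$. By (2) and \eqref{ell}, there is a constant integer $n_0$ such that
\[
2^{n_0+1}d(r)\ \ge\ \sum_{i=0}^{n_0-1}2^{i+1}d(2^{-i}r)=f(r)-2^{n_0}f(2^{-n_0}r)\ \ge\ \beta(r)/2 .
\]
Set $\sigma=2^{-n_0-3}\beta(r)$ and $r'=2\sigma/\tau$. Then $d(|y|)\ge2\sigma$, and so
\[
\check\ell\Big(\frac{y+y'}2\Big)\le\check\ell(y/2)+\frac{\tau r'}2\le\frac12\check\ell(y)-\sigma .
\]
Since $\check\ell(y')\ge0$, the claim follows.
\end{proof}

\subsection{Branching under a fixed copula}
The next proposition is the key step. We repeatedly choose a row on which the lower estimate may be wrong, and guess its true contribution. A large guess uses a fixed share of the budget. A small guess forces the minimizer to move, and this raises the optimal value by a fixed amount. Each event can therefore happen only a bounded number of times.

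\begin{proposition}\label{branch}
Assume \eqref{budget}. There is a constant $C$ with the following property. Given $\varphi\in\Psi$, $q\in[\hat p,1)$ and $\varepsilon\in(0,1)$, at most $C\varepsilon^{-C}K^j$ convex programs produce a list of points of $X$. If $P_\varphi(x^*)\ge q$ for some $x^*\in X$, then some point $x$ of the list satisfies $P_\varphi(x)\ge q-\varepsilon$.
\end{proposition}
\begin{proof}
Put $B=\varphi(q)\le1$ and $\ell_i=\varphi\circ h_i$. Fix an integer $T>2/\sigma+2/\beta(r'/2)$, and let
\[
n=\lceil(j+T+1)/\varepsilon\rceil,\qquad \eta=B/n .
\]
Note that $\eta\le1/T\le\sigma/2$.

\emph{The algorithm.} A node consists of disjoint sets $J,I\subset\{1,\dots,K\}$ and a label $u_i\in\{\eta,2\eta,\dots,n\eta\}$ for each $i\in J\cup I$. Its objective is the convex function
\begin{equation}\label{F}
F(x)=\sum_{i\in J}\hat\ell_i^{\,u_i}(y_i(x))+\sum_{i\in I}\max\{\hat\ell_i^{\,u_i},\check\ell_i\}(y_i(x))+\sum_{i\notin J\cup I}\check\ell_i(y_i(x)).
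\end{equation}
The roots are all nodes with $|J|\le j$ and $I=\emptyset$. At each node we compute $x\in X$ with $F(x)\le\min_XF+\eta$ and add it to the list. Suppose that $|I|<T$ and that some $i\notin J\cup I$ has $|y_i(x)|>r$. Then we choose one such $i$ and create $n$ children, by adding $i$ to $I$ with each possible label. Otherwise the node is a leaf. The number of nodes is at most $(j+1)(T+1)K^jn^{j+T}$.

\emph{A path guided by $x^*$.} We have $\sum_i\ell_i(y_i(x^*))\le B$. By \eqref{R} and Lemma \ref{row}(1), the set $J=\{i:|y_i(x^*)|>R\}$ has at most $j$ elements. Give row $i$ the smallest label that is at least $\ell_i(y_i(x^*))$. Start at the root with this $J$ and these labels, and always move to the child with the corresponding label.

Let $F_t$ and $x_t$ be the objective and the computed point at depth $t$ of this path, and let $z_t=\min_XF_t$. By \eqref{F} we have $F_{t+1}\ge F_t$, so $z_t$ is nondecreasing. By Lemma \ref{bounds}(1) and (2), each labelled term of $F_t(x^*)$ equals its label, and each other term is at most $\ell_i(y_i(x^*))$. Therefore
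\begin{equation}\label{path}
0\le z_t\le F_t(x_t)\le F_t(x^*)+\eta\le B+(j+T+1)\eta\le(1+\varepsilon)B\le2 .
\end{equation}

\emph{The path has fewer than $T$ steps.} Call a step large if its new label is at least $\beta(r'/2)$, and small otherwise. Each labelled term of \eqref{F} is at least its label. By \eqref{path}, there are at most $2/\beta(r'/2)$ large steps.

Consider a small step from depth $t$ to depth $t+1$, which labels row $i$. Put $y=y_i(x_t)$ and $y'=y_i(x_{t+1})$. By construction $|y|>r$. From $\hat\ell_i^{\,u_i}(y')\le2$ and $M\ge2$ we get $Q_{\varphi^{(-1)}(u_i)}(y')\le2$. Hence $\ell_i(y'/2)\le u_i<\beta(r'/2)$, and so $|y'|<r'$. Apply Lemma \ref{bounds}(3) to the term $\check\ell_i$ of $F_t$, and convexity to the other terms. This gives
\[
z_t\le F_t\Big(\frac{x_t+x_{t+1}}2\Big)\le\frac{F_t(x_t)+F_{t+1}(x_{t+1})}2-\sigma\le\frac{z_t+z_{t+1}}2+\eta-\sigma .
\]
Thus $z_{t+1}\ge z_t+\sigma$. By \eqref{path}, there are at most $2/\sigma$ small steps.

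\emph{The last point.} The path ends at a leaf of depth $t<T$. There $|y_i(x_t)|\le r$ for every unlabelled row. By Lemma \ref{bounds} and \eqref{path},
\[
\sum_i\varphi(H_i(x_t))\le F_t(x_t)\le(1+\varepsilon)\varphi(q)\le\varphi\big(q-\varepsilon(1-q)\big).
\]
The last inequality holds because $\varphi$ is convex and $\varphi(1)=0$. Hence $P_\varphi(x_t)\ge q-\varepsilon$.
\end{proof}

\subsection{Decision-dependent copulas and the singularity}
The constants of Proposition \ref{branch} deteriorate as $\theta_1\to\infty$. Above $p^*$, large exponents are covered by a different argument.

\begin{lemma}\label{large}
Let $\max\{\bar p,p^*\}<\hat p<1$. There is a constant $\theta_1\ge1$, depending on $\hat p$, such that for $0<t\le1/\theta_1$ the conclusion of Proposition \ref{branch} holds for $P_t$ with a single convex program.
\end{lemma}
\begin{proof}
Let $h$ be standard, and put $\Lambda=-\ln h$ and $E=\{h\ge\hat p\}$. The set $E$ is convex by Lemma \ref{single}. Since $\hat p>p^*$, Lemma \ref{row}(1) places it in a ball of constant radius.

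We claim that $\Lambda^{\theta_1}$ is convex on $E$ for some constant $\theta_1$. It suffices to work in $\R^2$. The admissible tuples $(a,g,y,w)$ with $y\in E$, $|y|\ge r_0/2$ and $|w|=1$ form a compact set. On its compact subset where $w^T\nabla^2\Lambda(y)w\le0$, Lemma \ref{single} shows that $w^T\nabla\Lambda(y)$ does not vanish. So for a large constant $\theta_1$, all these tuples satisfy
\[
\Lambda(y)\,w^T\nabla^2\Lambda(y)w+(\theta_1-1)\big(w^T\nabla\Lambda(y)\big)^2\ge0 .
\]
Thus $\Lambda^{\theta_1}$ has a positive semidefinite Hessian on $E\cap\{|y|\ge r_0/2\}$. It is convex on $\{|y|\le r_0\}$ by Lemma \ref{row}(4). It is therefore locally convex along every segment of $E$, which proves the claim.

By Lemma \ref{row}(1) and (5), $\Lambda^{\theta_1}$ is globally Lipschitz with a constant $M_1$. The function
\[
\tilde\ell(y)=\min_{y'\in E}\{\Lambda(y')^{\theta_1}+M_1|y-y'|\}
\]
is convex. It is at least $\Lambda^{\theta_1}$ everywhere and equals $\Lambda^{\theta_1}$ on $E$. Since $1/(t\theta_1)\ge1$, the function
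\[
F(x)=\big\|(\tilde\ell_i(y_i(x)))_{i\le K}\big\|_{1/(t\theta_1)}
\]
is convex. It satisfies $F\ge(-\ln P_t)^{\theta_1}$, with equality where $P_t\ge\hat p$, because $H_i\ge P_t$. Let $x$ minimize $F$ on $X$ up to $\varepsilon^{\theta_1}$. If $P_t(x^*)\ge q\ge\hat p$ for some $x^*\in X$, then $-\ln P_t(x)\le-\ln q+\varepsilon$. Hence $P_t(x)\ge q-\varepsilon$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $j\ge0$ be an integer and $\max\{\bar p,p_{j+1}\}<p<1$. There is a constant $C$ such that, for all $K$ and all $\delta\in(0,p)$,
\[
\cN(K,p,\delta)\le
\begin{cases}
C\delta^{-C}K^j&\text{in case (A)},\\
C\delta^{-C}K^j\ln(2K)&\text{in case (B)}.
\end{cases}
\]
In particular, one can take $j=0$ whenever $p>\max\{\bar p,p^*\}$, also in the singular case.
\end{theorem}
\begin{proof}
Fix $\hat p$ with $\max\{\bar p,p_{j+1}\}<\hat p<p$, and put $\varepsilon=\min\{\delta/2,\,p-\hat p\}$. We produce a list of points of $X$ which contains one with $P(x)\ge p-\delta$ whenever $S(p)\ne\emptyset$. If the list has no such point, we declare $S(p)=\emptyset$. In case (A), condition \eqref{budget} holds, and we apply Proposition \ref{branch} with $q=p$.

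Consider case (B). If $\kappa_0>0$, take $\theta_1=1/\kappa_0$. If $\kappa_0=0$, then $p_{j+1}=p^*$ for all $j$, so we may assume $j=0$, and we take $\theta_1$ from Lemma \ref{large}. In both situations $\hat p>(p^*)^{(j+1)^{1/\theta}}$ for $1\le\theta\le\theta_1$, which is \eqref{budget}.

Let $n=\lceil2\ln(2K)/\varepsilon\rceil$. For each $t\in\{1/n,2/n,\dots,1\}$ with $t\ge\kappa_0$, we treat the function $P_t$ at level $q=p-\varepsilon$ on the set $X\cap\{\kappa\le t\}$, if this set is nonempty. We use Proposition \ref{branch} if $t\ge1/\theta_1$, and Lemma \ref{large} otherwise. The restriction to $\{\kappa\le t\}$ only adds the indicator function of a closed convex set to each objective. The total number of programs is as claimed.

Let $x^*\in S(p)$, and let $t$ be the smallest grid value with $t\ge\kappa(x^*)$. On $\R^K$ we have
\[
\|\cdot\|_{1/t}\le K^{1/n}\|\cdot\|_{1/\kappa(x^*)}\le(1+\varepsilon)\|\cdot\|_{1/\kappa(x^*)} .
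\]
Hence $P_t(x^*)\ge p^{1+\varepsilon}\ge q$. The list therefore contains a point $x$ with $\kappa(x)\le t$ and $P_t(x)\ge q-\varepsilon$. Since $P_t(x)$ is nonincreasing in $t$, we obtain $P(x)\ge P_t(x)\ge p-\delta$.
\end{proof}

\section{Best thresholds}\label{S4}
We now show that neither the levels $p_j$ nor the exponents in Theorem \ref{upper} can be improved. Along the worst direction, the probability of a row tends to $p^*$ and never falls below it. At large scales the chance constraint therefore counts the nonzero coordinates of $x$.

\subsection{Chance constraints that count coordinates}
Let $N=K$ and $\rho\ge1$. For $i=1,\dots,K$, set
\begin{equation}\label{data}
\Sigma_i=\rho^2e_ie_i^T+\rho^{-2}(I-e_ie_i^T),\qquad \mu_i=-m\rho e_i,\qquad \gamma_i=-s\rho e_i,\qquad D_i=1 .
\end{equation}
These data satisfy Assumption \ref{A1}. We write $\one_J$ for the indicator vector of a set $J$. For a generator $\varphi$, put $\pi_n=\varphi^{(-1)}(n\varphi(p^*))$.

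\begin{lemma}\label{count}
There is a constant $C_1$, independent of $\varphi$, such that the data \eqref{data} satisfy:
\begin{itemize}
\item[(1)] $P_\varphi(\one_J)\ge\pi_j-C_1K^2/\rho$ whenever $|J|\le j$;
\item[(2)] $P_\varphi(x)\le\pi_{k+1}+C_1K^2/\rho$ whenever more than $k$ coordinates of $x$ are at least $1/(2K)$.
\end{itemize}
\end{lemma}
\begin{proof}
The vector $y_i(\one_J)$ is within $\sqrt K/\rho$ of $\rho e_i$ if $i\in J$, and within $\sqrt K/\rho$ of $0$ otherwise. We have $h_i(\rho e_i)=G(m+1/\rho,s)\ge p^*$ and $h_i(0)=1$. So (1) follows from Lemma \ref{row}(5), since the copula is monotone and $1$-Lipschitz.

If $x_i\ge1/(2K)$, then $|y_i(x)|\ge\rho/(2K)$, and Lemma \ref{row}(1) gives $H_i(x)\le G(m+2K/\rho,s)$. The function $G$ is Lipschitz (Appendix \ref{AppA}), so (2) follows in the same way.
\end{proof}

\subsection{Lower bounds on the number of convex programs}
For integers $1\le j\le k$ and $K\ge3k$, define
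\[
X_0=\Big\{x\in[0,1]^K:\ \sum_{i=1}^Kx_i=j,\quad \sum_{i\in I}x_i\le j-\tfrac12\ \text{ whenever }|I|=k\Big\}.
\]
For $|J|=j$, let $X_J=\operatorname{conv}(X_0\cup\{\one_J\})$. The set $X_0$ contains the vector with all coordinates $j/K$. Every point of $X_0$ has more than $k$ coordinates that are at least $1/(2K)$. Otherwise some $k$ coordinates would have a sum greater than $j-1/2$.

\begin{lemma}\label{hide}
A convex set $E$ disjoint from $X_0$ meets at most $\binom{3k}{j}$ of the sets $X_J$.
\end{lemma}
\begin{proof}
Choose one point from each nonempty set $E\cap X_J$. The convex hull of these points is compact and disjoint from $X_0$. So there is a vector $d$ such that $d^Tx$ is greater than $\max_{x'\in X_0}d^Tx'$ at each chosen point $x$. By the definition of $X_J$,
\begin{equation}\label{sep}
d^T\one_J>\max_{x\in X_0}d^Tx\qquad\text{whenever }E\cap X_J\ne\emptyset .
\end{equation}
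Let $A$ index $3k$ largest coordinates of $d$. We show that \eqref{sep} forces $J\subset A$. Suppose that $i\in J\setminus A$. Choose $A'\subset A\setminus J$ with $|A'|=2k$, and let
\[
x=\one_J-e_i+\frac1{2k}\one_{A'} .
\]
The coordinates of $x$ sum to $j$, and any $k$ of them sum to at most $j-1+1/2$. Thus $x\in X_0$. But $d^Tx\ge d^T\one_J$, which contradicts \eqref{sep}.
\end{proof}

\begin{theorem}\label{lower}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<\delta<p<1$.
\begin{itemize}
\item[(1)] Consider case (A), or case (B) with $\kappa_0>0$. If $j\ge1$ and $p_{j+1}<p-\delta<p<p_j$, then
\[
\cN(K,p,\delta)\ge\Big(\frac K{3j}\Big)^j\qquad\text{for all }K\ge3j .
\]
\item[(2)] Consider the singular case. If $p<p^*$, there is $\epsilon>0$, depending on $p^*$, $p$ and $\delta$, such that $\cN(K,p,\delta)\ge2^{K^\epsilon}$ for all large $K$.
\end{itemize}
\end{theorem}
\begin{proof}
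Suppose that $P_\varphi$ is admissible under Assumption \ref{A2}, and that $1\le j\le k\le K/3$ satisfy
\begin{equation}\label{gap}
\pi_{k+1}<p-\delta<p<\pi_j .
\end{equation}
Take the data \eqref{data} with $\rho$ large. By Lemma \ref{count}, we have $P_\varphi<p-\delta$ on $X_0$, while $P_\varphi(\one_J)\ge p$ for $|J|=j$. A correct algorithm must declare infeasibility when $X=X_0$, and must not do so when $X=X_J$.

Run the algorithm with $X=X_0$. For each of its objectives $F$, the set $E=\{F<\min_{X_0}F\}$ is convex and disjoint from $X_0$. This includes the case where the minimum is $+\infty$. The answer given for $X_0$ is also a correct answer for $X_J$, unless $E$ meets $X_J$. So every $X_J$ must meet one of these sets $E$. By Lemma \ref{hide},
\begin{equation}\label{ratio}
\cN(K,p,\delta)\ge\binom Kj\Big/\binom{3k}j\ge\Big(\frac K{3k}\Big)^j .
\end{equation}
For (1), take $k=j$, with $\kappa\equiv\kappa_0$ in case (B).

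For (2), choose positive integers $n_1,n_2$ such that
\[
(p^*)^{2^{1/n_1}}>p,\qquad (p^*)^{2^{n_2/(2n_1)}}<p-\delta .
\]
For $j\ge2$, set
\begin{equation}\label{choice}
\kappa\equiv\frac1{n_1\lceil\log_2j\rceil},\qquad k=j^{n_2}.
\end{equation}
Then $\pi_n=(p^*)^{n^\kappa}$ and $2^{1/(2n_1)}\le j^\kappa\le2^{1/n_1}$. So \eqref{gap} holds, with gaps bounded below independently of $j$. Take $j=\lfloor(K/6)^{1/n_2}\rfloor$. Then \eqref{ratio} gives $\cN\ge2^j$, which proves (2) with $\epsilon=1/(2n_2)$.
\end{proof}

\begin{remark}
Suppose that $p^*\ge\bar p$. In the singular case, Theorems \ref{upper} and \ref{lower} show that $p^*$ is the best threshold: the number of convex programs is at most logarithmic in $K$ above it, and superpolynomial below it. The condition $p^*\ge\bar p$ always holds if $s=0$. For $s>0$ it holds for all large $m$, since $\bar p$ does not depend on $m$ and $G(m,s)\to1$. As $\kappa_0\to0$, all the levels $p_j$ merge into $p^*$, which explains the size of the jump.
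\end{remark}

\subsection{Running time}
The same thresholds appear when $X$ is given explicitly. Fix rational $m,s,p,\kappa_0$. The input consists of rational row data, a rational polytope $X$, and a function $\kappa$ as in case (B) which on $X$ is a maximum of finitely many rational affine functions. Diagonal matrices are stored by their diagonals. Let $L$ be the length of the input.

\begin{theorem}\label{time}
Let Assumptions \ref{A1} and \ref{A2}(B) hold.
\begin{itemize}
\item[(1)] Suppose that $G(z,b)$, $|b|\le s$, can be evaluated to $n$ bits in time polynomial in $n$ and the length of the arguments, as is the case for Gaussian rows. If $p>\max\{\bar p,p_{j+1}\}$, the constraint can be solved with tolerance $\delta$ in time $C\delta^{-C}K^jL^{O(1)}$. The exponent of $L$ does not depend on $m,p,\kappa_0$.
\item[(2)] Let $\kappa_0=0$ and $p<p^*$. Unless $\mathrm P=\mathrm{NP}$, no algorithm solves the constraint in time polynomial in $L$ and $1/\delta$. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no fixed $\delta<p$ for which an algorithm solves it in time polynomial in $L$.
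\item[(3)] Let $\kappa_0>0$, $j\ge3$ and $p_{j+1}<p-\delta<p<p_j$. Under the strong exponential time hypothesis, no algorithm solves all instances with $N=K$ and $L=O(K^2\ln K)$ in time $O(K^{j-\epsilon})$, for any $\epsilon>0$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{AppB}.

\section{Examples}\label{S5}
\subsection{Feasible sets that are not convex}\label{ex1}
Theorem \ref{upper} cannot be deduced from convexity of $S(p)$. Take $N=1$, $K=2$, standard normal rows and $D_1=D_2=1$, so that $p^*=\bar p=1/2$. Fix any $p\in(1/2,1)$, and put $\xi(z)=-\ln(-\ln\Phi(z))$. A point $x>0$ satisfies the chance constraint exactly when
\[
\kappa(x)\le\omega(x):=\frac{\xi(1/x)+\ln(-\ln p)}{\ln2}.
\]
The function $\omega$ decreases from $+\infty$ to a negative limit. It is also strictly convex. Indeed, $-\Phi\ln\Phi\le1-\Phi$ gives $\xi'\ge\Phi'/(1-\Phi)>z$. Hence, for $z>0$,
\[
\frac{\xi''}{\xi'}=\xi'-z-\frac{\Phi'}{\Phi}>-2\Phi'(z)>-\frac2z ,
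\]
and the second derivative $z^3(z\xi''+2\xi')$ of $\xi(1/x)$ at $x=1/z$ is positive.

Choose $x_1<\dots<x_n$ with $0<\omega(x_i)<1$. Let $X=[x_1,x_n]$, and let $\kappa$ be the piecewise affine interpolant of $\omega$ at these points. Then $\kappa$ is convex on $X$, and $S(p)=\{x_1,\dots,x_n\}$.

\subsection{Values of the thresholds}
The example in \cite[Section 4.1]{ZL} has Student rows with four degrees of freedom. The largest value of $\mu_i^T\Sigma_i^{-1}\mu_i$ is $2154/9287$, so $m\approx0.482$ and $p^*\approx0.672$. The convexity threshold reported there is $0.9648$. Theorem \ref{upper} applies with $j=0$ at every level above $p^*$, for any number of such rows and any quasi-convex parameter. Its conclusion is global solvability up to the tolerance, rather than convexity.

For independent Gaussian rows, the exponent of $K$ is $\lfloor\ln p/\ln\Phi(m)\rfloor$, provided $p>1/2$, the quotient is not an integer and $\delta$ is small. Some values follow.
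\begin{center}
\begin{tabular}{c|ccc}
 & $m=1$ & $m=2$ & $m=3$\\ \hline
$p^*$ & $0.8413$ & $0.9772$ & $0.9987$\\
exponent at $p=0.99$ & $0$ & $0$ & $7$\\
exponent at $p=0.95$ & $0$ & $2$ & $37$
\end{tabular}
\end{center}

\section{Conclusion}
For the distributions considered, and above the single-row threshold, the halfspace depth of the origin determines how many convex programs a joint chance constraint requires. For a fixed Archimedean copula, the exponent of $K$ increases by one at each level $p_j$. When the Gumbel-Hougaard parameter may approach its singularity, these levels merge into one threshold $p^*$.

The constants in the upper bounds, including the exponent of $1/\delta$, come from compactness arguments and may be very large. We have not computed $\bar p$ for skewed rows, and we have not treated skewed GH rows with $\chi\psi=0$. The exact order at the levels $p=p_j$, including $p=p^*$ in the singular case, is also left open.

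\appendix
\section{Proofs of the results in Section \ref{S2}}\label{AppA}
In each of the three families, $W^{-1/2}$ and $UW^{-1/2}$ have moments of all orders, and $\mathbb E(U+\sqrt W)<\infty$. Hence $G$ is smooth with bounded derivatives. It is nondecreasing in $b$, it satisfies $\partial_zG>0$, and $G(-z,-b)=1-G(z,b)$.

\begin{proof}[Proof of Lemma \ref{row}]
(1) This follows from \eqref{h} and the monotonicity of $G$.

(2) We have $1-h(y)\le\mathbb P(m+sU+\sqrt WZ_1>1/|y|)$. The random variable on the right is integrable, so the probability is $o(|y|)$.

(3) Let $(z,b)$ be the arguments of $G$ in \eqref{h}, and put $Y=(z+bU)/\sqrt W$. Then
\[
-y^T\nabla h(y)=\frac{\partial_zG(z,b)}{|y|}=\mathbb E\Big[\Big(Y+\frac{a^Ty/|y|-bU}{\sqrt W}\Big)\Phi'(Y)\Big].
\]
The middle expression is positive. The last one is at most $1+\mathbb E[(m+sU)/\sqrt W]$.

(4) We work in $\R^2$ and use a radial decomposition, as in \cite{vAM}, centred at the origin. Let $f$ be the density of $\zeta$. We first show that, for some constant $r_0$,
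\begin{equation}\label{radial}
v^T\nabla\ln f(v)<-3\qquad\text{for }|v|\ge1/r_0 .
\end{equation}
Put $\tilde v=v-a$, $\tilde g=g/\sqrt{1+|g|^2}$ and $\Omega(v)=\tilde v^T(I+gg^T)^{-1}\tilde v$. The densities below are given in \cite{AC,MFE}. All limits are as $|v|\to\infty$, uniformly over $|a|\le m$ and $|g|\le s$.

In family (F1), $f$ is proportional to $e^{-\Omega/2}\Phi(\tilde g^T\tilde v)$, which is log-concave. Thus $v^T\nabla\ln f(v)\le\ln f(v)-\ln f(0)\to-\infty$.

In family (F2), $f$ is proportional to $(\nu+\Omega)^{-(\nu+2)/2}\,T_{\nu+2}(A(v))$. Here $T_{\nu+2}$ is a Student distribution function and $A(v)=\tilde g^T\tilde v\sqrt{(\nu+2)/(\nu+\Omega)}$. The function $A$ is bounded, and $v^T\nabla A(v)\to0$. Thus $v^T\nabla\ln f(v)\to-(\nu+2)<-3$.

In family (F3), $f$ is proportional to $e^{g^T\tilde v}A^{\lambda-1}K_{\lambda-1}(A)$, where $K_\lambda$ is the modified Bessel function and $A=\sqrt{(\chi+|\tilde v|^2)(\psi+|g|^2)}$. The logarithmic derivative of $A^{\lambda-1}K_{\lambda-1}(A)$ with respect to $A$ is $-K_{\lambda-2}(A)/K_{\lambda-1}(A)$, which tends to $-1$. Thus
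\[
v^T\nabla\ln f(v)=g^Tv-(1+o(1))\sqrt{\psi+|g|^2}\,|v|\to-\infty .
\]
This proves \eqref{radial}.

For a unit vector $e$, put $J_e(t)=\int_{1/t}^\infty uf(ue)\,du$ for $t>0$, and $J_e(t)=0$ for $t\le0$. In polar coordinates,
\[
1-h(y)=\int_{\mathbb S^1}J_e(e^Ty)\,de .
\]
For $0<t\le r_0$ and $v=e/t$, we have
\[
J_e'(t)=t^{-3}f(v)>0,\qquad J_e''(t)=-t^{-4}f(v)\big(3+v^T\nabla\ln f(v)\big)>0 .
\]
Since $J_e$ is continuous at $0$, it is convex on $(-\infty,r_0]$. So $h$ is concave on $\{|y|\le r_0\}$. For $0<|y|<r_0$ and $w\ne0$, Fatou's lemma applied to second differences gives
\[
-w^T\nabla^2h(y)w\ge\int_{\{e^Ty>0\}}J_e''(e^Ty)(e^Tw)^2\,de>0 .
\]

(5) On $\{|y|\le r_0/2\}$, use (4) and $0\le h\le1$. Outside this ball, the gradient of \eqref{h} is bounded by a constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{single}]
The location contributes only the linear term $a^Ty$ to $Q_\alpha$, so $\bar p$ does not depend on $m$. If $s=0$, then $Q_\alpha(y)=a^Ty+z_\alpha|y|$ with $z_\alpha>0$ for $\alpha>1/2$. Hence $\bar p=1/2$. For $\alpha>\bar p$, the function $Q_\alpha$ is convex on lines that avoid the origin, and then on all lines by continuity.

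Let $y\ne0$ and $\alpha=h(y)$. Near $y$, the equations $h=\alpha$ and $Q_\alpha=1$ define the same hypersurface, and $y^T\nabla Q_\alpha(y)=1$. Hence $\nabla h(y)=(y^T\nabla h(y))\nabla Q_\alpha(y)$. Differentiating twice along a curve in the hypersurface gives
\begin{equation}\label{tangent}
w^T\nabla^2h(y)w=\big(y^T\nabla h(y)\big)\,w^T\nabla^2Q_\alpha(y)w\qquad\text{whenever }w^T\nabla h(y)=0 .
\end{equation}
Since $y^T\nabla h(y)<0$, a nonzero such $w$ is linearly independent of $y$. This proves the last assertion of the lemma.

Finally, take $m=0$, the corresponding $r_0$, and any $\alpha\in(G(1/r_0,s),1)$. By Lemma \ref{row}(1), every ray contains a point $y$ with $h(y)=\alpha$ and $0<|y|<r_0$. By Lemma \ref{row}(4) and \eqref{tangent}, $\nabla^2Q_\alpha(y)$ is positive definite on a hyperplane complementary to $y$. Also $\nabla^2Q_\alpha(y)y=0$. By homogeneity, $\bar p\le G(1/r_0,s)<1$.
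\end{proof}

\section{Proof of Theorem \ref{time}}\label{AppB}
(1) We use the following consequence of the ellipsoid method \cite[Section 4.3]{GLS}. Consider a Lipschitz convex function that can be evaluated to $n$ bits in polynomial time. It can be minimized up to $\eta$ over a rational polytope, or over a convex body that lies between two given balls and has a polynomial weak membership test. The time is polynomial in the length of these data and in $\ln(1/\eta)$.

Run the algorithm of Theorem \ref{upper} with tolerance $\delta/2$. Its constants can be chosen rational and are built into the algorithm. The sets $X\cap\{\kappa\le t\}$ are rational polytopes. Proposition \ref{branch} and Lemma \ref{large} require only approximate minimizers, with accuracy polynomial in $\delta$. The test $|y_i(x)|^2>r^2$ is rational.

It remains to evaluate the objectives. The quantiles $Q_\alpha$ are needed only for $\alpha\ge\hat p$ with $1/(1-\alpha)=O(1/\delta)$. They are obtained by solving $G(z,b)=\alpha$ by bisection. Markov's inequality bounds the root by $O(1/\delta)$, and $\partial_zG(z,b)\ge e^{-C(1+z^2)}$ for $|b|\le s$. So polynomially many bits of $G$ suffice. The values of $\check\ell$ and $\tilde\ell$ are minima of Lipschitz convex functions over a ball and over $\{Q_{\hat p}\le1\}$, respectively. In the situation of Lemma \ref{large}, the latter set lies between two balls of constant radii. Both values can therefore be computed by the ellipsoid method.

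Finally, evaluate $P$ up to $\delta/4$ on the list, and return a point whose computed value is at least $p-3\delta/4$, if there is one.

(2) Given a graph on $K$ vertices and an integer $j$, use the data \eqref{data} and the polytope
\[
X=\Big\{x\in[0,1]^K:\ \sum_{i\text{ equal or adjacent to }l}x_i\ge1\ \text{ for every vertex }l\Big\}.
\]
If $J$ is a dominating set, then $\one_J\in X$. Conversely, for each $x\in X$ the set $\{i:x_i\ge1/(2K)\}$ is dominating. Suppose that \eqref{gap} holds, and that both $\pi_j-p$ and $p-\delta-\pi_{k+1}$ exceed $C_1K^2/\rho$. By Lemma \ref{count}, solving the constraint then finds a dominating set of size at most $k$ whenever one of size at most $j$ exists.

For fixed $\delta$, take \eqref{choice} and $\rho=O(K^2)$. A polynomial algorithm would find dominating sets of size at most $j^{n_2}$. Karthik, Laekhanukit and Manurangsi \cite{KLM} proved the following. Unless $\mathrm{FPT}=\mathrm W[1]$, there are no computable functions $f_1,f_2$ such that a dominating set of size at most $f_1(j)$ can be found in time $f_2(j)K^{O(1)}$ in all graphs that have one of size $j$. This gives the second claim.

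For the first claim, take $k=j$, $\delta=K^{-2}$ and $\rho=K^5$. We may assume that $j$ exceeds a large constant, since smaller values are handled by enumeration. Put $n(\kappa)=(\ln p/\ln p^*)^{1/\kappa}$. Where $n(\kappa)\in[j,j+1]$, we have $\kappa=\Theta(1/\ln j)$ and $|n'(\kappa)|=O(j\ln^2j)$. So some multiple $\kappa\in(0,1]$ of $K^{-3}$ satisfies $n(\kappa)\in[j+1/3,j+2/3]$. Since $\pi_i=p^{(i/n(\kappa))^\kappa}$, both $\pi_j-p$ and $p-\pi_{j+1}$ are then $\Omega(1/(K\ln K))$. The required gaps therefore hold. We run the algorithm for all $K^3$ values of $\kappa$ and inspect the resulting dominating sets. This decides in polynomial time whether one of size at most $j$ exists, which is an NP-complete problem.

(3) Use the same reduction with $k=j$, $\kappa\equiv\kappa_0$ and $\rho=O(K^2)$. The instance has length $O(K^2\ln K)$. P\u atra\c scu and Williams \cite{PW} proved that, under the strong exponential time hypothesis, the existence of a dominating set of fixed size $j\ge3$ cannot be decided in time $O(K^{j-\epsilon})$. This completes the proof. \qed

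\end{document}
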